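\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vn}[1]{\|#1\|_{\mathrm{v}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\med}{med}

\begin{document}
\title[The number of evaluations needed to detect positive eigenvectors]{On the number of evaluations needed to detect positive eigenvectors of nonlinear cone maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lemmens and White proved that the unit ball of the variation norm has illumination number $N=\binom{n}{\lceil n/2\rceil}$. Hence the algorithm of Lemmens, Lins and Nussbaum needs at least $N$ iterations to confirm that an order-preserving homogeneous map on $\R^n_{>0}$ has a nonempty bounded set of positive eigenvectors. We study all algorithms that access the map only by evaluating it. For maps with condition number at most $K$, where $n\geq 3$ and $K\geq n^8$, we show that $\Theta(Nn\log K)$ evaluations are necessary and sufficient for deterministic algorithms in the worst case, and that randomisation saves at most a factor $O(\log n)$. We also show that every algorithm that confirms, without error, just the existence of a positive eigenvector needs $N$ evaluations on some map. In contrast, if a map with a nonempty bounded set of positive eigenvectors is given a small random diagonal scaling, then almost surely three of its values certify this property.
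\end{abstract}

\maketitle

\section{Introduction}
Nonlinear Perron-Frobenius theory deals with maps $f\colon\R^n_{>0}\to\R^n_{>0}$ that are \emph{order-preserving}, so $x\leq y$ implies $f(x)\leq f(y)$ in the coordinatewise order, and \emph{homogeneous}, so $f(tx)=tf(x)$ for $t>0$. The continuous extension of such a map to the closed cone always has an eigenvector, see \cite[Chapter 5]{LNBook}, but there need not be a \emph{positive} eigenvector, i.e., one in $\R^n_{>0}$. Conditions that guarantee one can be found in \cite{AGH,GG,LLN,Lins}.

Lemmens, Lins and Nussbaum \cite{LLN} gave an algorithm that evaluates $f$ at test vectors, and halts only if the set of positive eigenvectors is nonempty and bounded in Hilbert's metric. By computing an illumination number, Lemmens and White \cite{LW} showed that it needs at least
\[
N:=\binom{n}{\lceil n/2\rceil}
\]
test vectors, and that this bound is sharp. Their theorem concerns one stopping rule, and it gives the length of a run in which every test vector is guessed correctly. It does not say whether another rule could stop sooner, or how many evaluations it takes to find the test vectors. The problem of generating these vectors efficiently is raised in \cite[Section 2]{LW}.

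The goal of this paper is to answer both questions for algorithms that access $f$ only through its values. We count evaluations of $f$, and not arithmetic operations. Our main result, Theorem \ref{thm:main}, says that for maps with condition number at most $K$, where $n\geq3$ and $K\geq n^8$, the deterministic worst-case cost of confirming that the set of positive eigenvectors is nonempty and bounded is
\[
\Theta(Nn\log K)=\Theta(2^n\sqrt n\,\log K),
\]
with absolute constants. The lower bound exceeds the one in \cite{LW} by a factor of order $n\log K$ and holds for every stopping rule. For randomised algorithms we prove it up to a factor $\log n$. We also show that the exact bound $N$ applies to every algorithm that confirms mere existence without error (Theorem \ref{thm:short}). Finally, the exponential cost disappears after a small random diagonal scaling of a map whose set of positive eigenvectors is nonempty and bounded (Theorem \ref{thm:three}).

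\section{Preliminaries}
Throughout, $n\geq2$ and $[n]:=\{1,\ldots,n\}$. For $x\in\R^n$ and $J\subseteq[n]$ we write $x_J$ for the restriction of $x$ to $J$, and $\max_Jx$, $\min_Jx$ for its largest and smallest entry. The subscript is dropped when all coordinates are meant. The $k$-th largest entry of $x$ is $x_{(k)}$, the indicator vector of $J$ is $\one_J$, and $\one:=\one_{[n]}$. The coordinatewise maximum, minimum and median are denoted by $\vee$, $\wedge$ and $\med$.

It is convenient to replace $f$ by $F:=\log\circ f\circ\exp\colon\R^n\to\R^n$. This map is \emph{topical}: it is order-preserving and $F(x+t\one)=F(x)+t\one$ for $t\in\R$. Hilbert's metric becomes the distance given by the variation seminorm $\vn{x}:=\max x-\min x$. Put $D_F(x):=F(x)-x$. The positive eigenvectors of $f$ correspond to the \emph{eigenvectors} of $F$, i.e., the vectors $v$ with $D_F(v)=\lambda\one$ for some \emph{eigenvalue} $\lambda\in\R$. We denote the set of these by $\E(F)$, and boundedness always refers to $\vn{\cdot}$.

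A topical map satisfies
\begin{equation}\label{eq:top}
F(y)+\min(x-y)\one\leq F(x)\leq F(y)+\max(x-y)\one .
\end{equation}
So it is nonexpansive under $\|\cdot\|_\infty$ and $\vn{\cdot}$, and
\begin{equation}\label{eq:comp}
D_F(x)_i\leq D_F(y)_i\quad\text{if $x-y$ attains its maximum at $i$.}
\end{equation}
In particular, if $F$ has eigenvalue $\lambda$, then
\begin{equation}\label{eq:cw}
\min D_F(x)\leq\lambda\leq\max D_F(x)\quad\text{for all }x\in\R^n.
\end{equation}

Say that $x$ \emph{records} a nonempty proper subset $J$ of $[n]$ if $\max_JD_F(x)<\min_{J^c}D_F(x)$. In this notation \cite[Theorem 5.1]{LLN} and the resulting algorithm read as follows.

\begin{theorem}[Lemmens, Lins, Nussbaum]\label{thm:LLN}
For a topical map $F$, the set $\E(F)$ is nonempty and bounded if and only if each nonempty proper subset of $[n]$ is recorded by some vector.
\end{theorem}

\begin{algorithm}\label{alg}
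Carry out the following steps until all nonempty proper subsets of $[n]$ are on the list, and then accept.
\begin{description}
\item[Step 1] Choose $x\in\R^n$ and evaluate $F(x)$.
\item[Step 2] Add the sets recorded by $x$ to the list.
\end{description}
\end{algorithm}

More generally, an \emph{algorithm} may evaluate $F$ exactly at a point of its choice, toss a fair coin, accept, or reject. Each action is an arbitrary function of the values and tosses seen so far, and the algorithm may run forever. It is \emph{deterministic} if it tosses no coins. A \emph{deterministic detector} accepts $F$ if and only if $\E(F)$ is nonempty and bounded. A \emph{randomised detector} accepts with probability at least $2/3$ in that case, and with probability at most $1/3$ otherwise.

For $K\geq2$ let $\F_n(K)$ consist of the topical maps $F$ on $\R^n$ that have an eigenvector and satisfy
\[
\vn{D_F(x)}\leq 1/K\quad\Longrightarrow\quad\vn{x}\leq K.
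\]
These classes increase with $K$, and we say that the maps in $\F_n(K)$ have \emph{condition number at most $K$}. Theorem \ref{thm:LLN} and the next lemma show that $\E(F)$ is nonempty and bounded if and only if $F\in\F_n(K)$ for some $K$. The first assertion of the lemma is due to Lins \cite[Theorem 3.1]{Lins}.

\begin{lemma}\label{lem:gap}
Let $F$ be topical and $\gamma,R>0$. Suppose that for each nonempty proper $J\subset[n]$ there are $x^J,y^J$ with $\vn{x^J},\vn{y^J}\leq R$ and
\[
\max\nolimits_JD_F(x^J)+\gamma\leq\min\nolimits_{J^c}D_F(y^J).
\]
Then $\E(F)$ is nonempty and bounded. Moreover, $\vn{D_F(x)}<\gamma$ implies $\vn{x}\leq(n-1)R$.
\end{lemma}
\begin{proof}
Let $w$ agree with $x^J+t\one$ on $J$ and with $y^J$ on $J^c$. For large $t$, the vector $w-x^J$ is maximal at each index in $J$, and $y^J-w$ is maximal at each index in $J^c$. By (\ref{eq:comp}), $w$ records $J$, so Theorem \ref{thm:LLN} applies.

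If $\vn{x}>(n-1)R$, then $\min_Jx-\max_{J^c}x>R$ for some $J$. Then $x-x^J$ attains its maximum at some $i\in J$, and $y^J-x$ at some $k\in J^c$. By (\ref{eq:comp}), $D_F(x)_k-D_F(x)_i\geq\gamma$.
\end{proof}

\begin{lemma}\label{lem:pert}
If $F\in\F_n(K)$ and $\vn{u}\leq1/K$, then $F+u$ has an eigenvector $v$ with $\vn{v}\leq K$.
\end{lemma}
\begin{proof}
For $0\leq t\leq1$, each eigenvector $v$ of $F+tu$ has $\vn{D_F(v)}\leq1/K$, so $\vn{v}\leq K$. The set of $t\in[0,1]$ for which $F+tu$ has an eigenvector contains $0$, and is closed by compactness. It is open by Theorem \ref{thm:LLN}, as finitely many strict inequalities survive a small change of $t$. Hence it contains $1$.
\end{proof}

We also need the topical version of the McShane-Whitney extension. Call a finite family of pairs $(y^k,w^k)$ \emph{consistent} if there is a topical map, an \emph{interpolant}, that sends each $y^k$ to $w^k$. For a nonempty family put
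\[
g^-(y):=\bigvee_k\big(w^k+\min(y-y^k)\one\big),\qquad g^+(y):=\bigwedge_k\big(w^k+\max(y-y^k)\one\big).
\]

\begin{lemma}\label{lem:ext}
A nonempty finite family is consistent if and only if any two of its pairs are. In that case $g^-$ and $g^+$ are interpolants, and every interpolant lies between them. The family stays consistent on adding $(y,w)$ if and only if $g^-(y)\leq w\leq g^+(y)$.
\end{lemma}
\begin{proof}
By (\ref{eq:top}), two consistent pairs satisfy
\[
w^l+\min(y^k-y^l)\one\leq w^k\leq w^l+\max(y^k-y^l)\one .
\]
If this holds for all $k$ and $l$, then the topical maps $g^\pm$ send each $y^k$ to $w^k$. Every interpolant lies between them by (\ref{eq:top}). The last assertion is the displayed criterion for the enlarged family.
\end{proof}

\section{Connection with the illumination number}
Let $B_{\mathrm v}$ be the unit ball of $\vn{\cdot}$ on $\R^n/\R\one$. A direction $w$ \emph{illuminates} a boundary point $z$ if $\vn{z+tw}<1$ for small $t>0$. The \emph{illumination number} $i(B_{\mathrm v})$ is the least number of directions needed to illuminate all boundary points, or equivalently all extreme points. The main theorem of \cite{LW} is the following.

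\begin{theorem}[Lemmens, White]\label{thm:LW}
For $n\geq2$ we have $i(B_{\mathrm v})=N$.
\end{theorem}

The extreme points of $B_{\mathrm v}$ are the vectors $\one_J$ with $\emptyset\neq J\neq[n]$, and $w$ illuminates $\one_J$ if and only if $\max_Jw<\min_{J^c}w$. Thus $x$ records $J$ precisely when $D_F(x)$ illuminates $\one_J$, and Algorithm \ref{alg} cannot accept in fewer than $N$ iterations. We prove the following stronger results.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[(i)]
\item For $n\geq2$ there is a deterministic detector which, for all $K\geq2$ and $F\in\F_n(K)$, makes at most $CNn\log_2(nK)$ evaluations and finds $N$ vectors that together record all nonempty proper subsets of $[n]$.
\item If $n\geq3$ and $K\geq n^8$, then every deterministic detector makes at least $\frac1{24}Nn\log_2K$ evaluations on some $F\in\F_n(K)$.
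\item If $n\geq3$ and $K\geq n^8$, then every randomised detector makes at least $\frac1{80}Nn\log_2K/\log_2n$ evaluations in expectation on some $F\in\F_n(K)$.
\end{enumerate}
\end{theorem}

The detector in (i) does not need to know $K$. We do not know whether the factor $\log_2n$ in (iii) can be removed. The next result concerns the shortest successful run, and allows algorithms that confirm only the existence of an eigenvector.

\begin{theorem}\label{thm:short}
Let $n\geq2$. For each algorithm that never accepts a map without eigenvectors, there is a map $F\in\F_n(3)$ that it never accepts after fewer than $N$ evaluations. Conversely, there is such an algorithm which, for every $F$ with $\E(F)$ nonempty and bounded, accepts within $N$ evaluations with positive probability.
\end{theorem}

These two theorems contain Theorem \ref{thm:LW}. Indeed, Theorem \ref{thm:main}(i) yields $N$ illuminating directions. Conversely, suppose $w^1,\ldots,w^m$ illuminate $B_{\mathrm v}$, and let $F\in\F_n(3)$. For small $t>0$, Lemma \ref{lem:pert} gives eigenvectors of the maps $F-tw^k$, and these record all sets. So Algorithm \ref{alg} with random rational test vectors can accept every such $F$ within $m$ evaluations, and Theorem \ref{thm:short} gives $m\geq N$.

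The lower bounds do not follow from Theorem \ref{thm:LW}, because other stopping rules can be far better than Algorithm \ref{alg} on individual maps. Note that replacing $F$ by $F+u$ amounts to composing $f$ with a positive diagonal matrix.

\begin{theorem}\label{thm:three}
Let $n\geq2$, $F\in\F_n(K)$ and $0<\sigma\leq1/(2K)$, and let $u$ be uniformly distributed in $[0,\sigma]^n$. Almost surely there are three points such that every topical map agreeing with $F+u$ at these points has a nonempty bounded set of eigenvectors. For $0<p<1$, a deterministic algorithm that is given $\sigma$ and $p$ finds such points, with probability at least $1-p$, using $O(n^2\log(n/(\sigma p)))$ evaluations of $F+u$.
\end{theorem}

Let us mention the closest other work. Akian, Gaubert and Hochart \cite{AGH} decide a stronger property, the boundedness of all slice spaces, in $O(2^nn^2)$ steps with an oracle for limits of $F$ at infinity. Our upper bounds rely on the method of Chen, Li and Yannakakis \cite{CLY} for sup-norm contractions, see also \cite{HLSW}. A randomised lower bound of order $d\log(1/\varepsilon)/\log d$ for $\varepsilon$-fixed points of sup-norm nonexpansive maps in dimension $d$, with $\varepsilon$ small in terms of $d$, is proved in \cite[Theorem 2]{Or}. The counting step in our proof of Theorem \ref{thm:main}(iii) is of the same kind. Generic and random perturbations of finite games, which are related to Theorem \ref{thm:three}, are studied in \cite{AGH2,LS}.

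\section{Proof of Theorem \ref{thm:main}}
We begin with the upper bound. The search procedure in the next lemma is a volume version of the one in \cite{CLY}, and is included for completeness.

\begin{lemma}\label{lem:solve}
Let $R\geq1$ and $0<\varepsilon\leq1$. There is a deterministic algorithm that evaluates any topical map $H$ on $\R^n$ at $O(n\log(2R/\varepsilon))$ points and returns one of them, $y$. If $H$ has an eigenvector $v$ with $\vn{v}\leq R$, then $\vn{D_H(y)}<\varepsilon$.
\end{lemma}
\begin{proof}
If such a $v$ exists, then $\vn{H(0)}\leq2R$. So return $0$ if $\vn{H(0)}>2R$. Otherwise, subtract a multiple of $\one$ from $H$ to get $\|H(0)\|_\infty\leq R$. Put $\delta:=\varepsilon/(8R)$. The map $G:=(1-\delta)H$ is a sup-norm contraction, and its fixed point $p$ has $\|p\|_\infty\leq R/\delta$. We look for $y$ with $\|G(y)-y\|_\infty\leq\delta$.

We maintain a bounded set $X$ containing the cube $X_*:=\{a\colon\|a-p\|_\infty\leq\delta^2/4\}$. Initially $X=\{a\colon\|a\|_\infty\leq R/\delta+1\}$. Let $y$ minimise $\int_X\|y-a\|_\infty\,da$, and consider the pyramids
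\[
P_i^\pm:=\{a\colon\pm(a_i-y_i)=\|a-y\|_\infty\}.
\]
They cover $\R^n$ and overlap in null sets. As the $i$-th partial derivative of the integral vanishes at $y$, the sets $X\cap P_i^+$ and $X\cap P_i^-$ have equal volume.

Evaluate $G(y)$, and stop if $\|G(y)-y\|_\infty\leq\delta$. Otherwise $\|y-p\|_\infty>\delta/2$, so each $a\in X_*$ satisfies
\[
\|G(y)-a\|_\infty\leq(1-\delta)\|y-p\|_\infty+\delta^2/4<\|y-p\|_\infty-\delta^2/4\leq\|y-a\|_\infty .
\]
Hence $X_*$ meets $P_i^\pm$ only if $\pm(G(y)_i-y_i)>0$. Intersect $X$ with the union of the pyramids that satisfy this inequality, and repeat. Each step at least halves the volume of $X$, so we stop within $1+n\log_2(4(R/\delta+1)/\delta^2)$ steps.

Now suppose that $v$ exists. As $\vn{G(v)-v}\leq\delta R$, the final $y$ satisfies
\[
\vn{y-v}\leq2\delta+(1-\delta)\vn{y-v}+\delta R.
\]
Thus $\vn{y}\leq2R+2\leq4R$. From $(1-\delta)D_H(y)=G(y)-y+\delta y$ we get $\vn{D_H(y)}\leq6R\delta/(1-\delta)<\varepsilon$.
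\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
As in \cite{LW} we use a chain decomposition. By \cite{dBTK} the subsets of $[n]$ can be partitioned into $N$ chains. Extending these to maximal chains gives $N$ permutations of $[n]$ such that each nonempty proper subset equals $\{\pi(1),\ldots,\pi(k)\}$ for one of these permutations $\pi$ and some $k$.

Given $L\geq n$, put $\varepsilon:=1/(nL)$ and define $u^\pi$ by $u^\pi_{\pi(k)}:=k\varepsilon$. For each of the $N$ permutations apply Lemma \ref{lem:solve} to $F-u^\pi$ with $R=L$, and call the result $x^\pi$. Accept if the vectors $x^\pi$ record all sets. Do this for $L=n,n^2,n^4,\ldots$ in turn. By Theorem \ref{thm:LLN} we accept only if $\E(F)$ is nonempty and bounded.

Suppose that $F\in\F_n(K)$ and $L\geq K$. As $\vn{u^\pi}<1/L$, Lemmas \ref{lem:pert} and \ref{lem:solve} give $\vn{D_F(x^\pi)-u^\pi}<\varepsilon$. So $D_F(x^\pi)_{\pi(k)}$ is strictly increasing in $k$, and we accept. The last value of $L$ is therefore at most $\max\{n,K^2\}$. Each round takes $O(Nn\log L)$ evaluations, and $\log L$ doubles from round to round, which gives the bound.
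\end{proof}

For the lower bounds we place $N$ independent search problems inside one map, in such a way that each evaluation gives information about at most one of them. From now on $r:=\lceil n/2\rceil$, and $\mathcal J$ is the family of the $N$ subsets of $[n]$ of size $r$. Call $J\in\mathcal J$ the \emph{top set} of $x$ if $\min_Jx>\max_{J^c}x$. A vector has at most one top set, and
\begin{equation}\label{eq:nottop}
\max\nolimits_{J^c}x\geq x_{(r)}\quad\text{if $J\in\mathcal J$ is not the top set of $x$.}
\end{equation}

Fix an integer $M\geq1$, and let $A_J:=\{0,\ldots,M-1\}^J$ and $\rho(t):=\med(0,t,1)$. Given a family $g=(g^J)_{J\in\mathcal J}$ of topical maps $g^J\colon\R^J\to\R^J$, define
\begin{align*}
h_i(x)&:=\big(x_{(r)}+M\big)\wedge\bigwedge_{J\in\mathcal J,\ i\in J}\Big(g^J(x_J)_i\vee\big(\max\nolimits_{J^c}x+M\big)\Big),\\
F^g(x)_i&:=x_i+\rho(x_{(r+1)}-x_i)-\rho(x_i-h_i(x)).
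\end{align*}

\begin{lemma}\label{lem:glue}
The map $F^g$ is topical and has the following properties.
\begin{enumerate}[(a)]
\item If $x$ has top set $J$, then $F^g(x)$ depends on $g$ only through $g^J(x_J)$. If $x$ has no top set, then $F^g(x)$ does not depend on $g$.
\item If for each $J\in\mathcal J$ there is an $a\in A_J$ with $g^J(a)=a-\one$, then $F^g\in\F_n(2nM)$.
\item If $g^J(a)=a$ for some $J\in\mathcal J$ and $a\in A_J$, then $\E(F^g)$ is unbounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\max_{J^c}x\geq x_{(r+1)}$ for all $J\in\mathcal J$, we have $h_i(x)\geq x_{(r+1)}$. Hence
\[
F^g(x)_i=\med\big(x_i-1,\ \med(x_{(r+1)},x_i,h_i(x)),\ x_i+1\big),
\]
which shows that $F^g$ is topical. By (\ref{eq:nottop}), a set other than the top set contributes a term of size at least $x_{(r)}+M$ to $h_i(x)$, and can be omitted. This proves (a).

For (b) write $D:=D_{F^g}$ and note that $D(0)=0$. Let $I$ be a nonempty proper subset of $[n]$. If $|I|\leq r$, choose $J\in\mathcal J$ containing $I$, and $a\in A_J$ with $g^J(a)=a-\one$. Let $x$ equal $a+(M+1)\one$ on $J$ and $0$ on $J^c$. For $i\in J$ we have $x_{(r+1)}=0\leq h_i(x)\leq x_i-1$, so $D(x)_i=-1$. Thus $\max_ID(x)+1\leq\min_{I^c}D(0)$, and $\vn{x}\leq2M$. If $|I|>r$, then $D(\one_I)_i=1$ for $i\notin I$, so $\max_ID(0)+1\leq\min_{I^c}D(\one_I)$. Lemma \ref{lem:gap} with $\gamma=1$ and $R=2M$ now gives (b).

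For (c) let $x$ equal $a+t\one$ on $J$ and $0$ on $J^c$, where $t\geq1$. Then $J$ is the top set of $x$. For $i\in J$ we have $x_{(r)}+M>x_i$ and $g^J(x_J)_i=x_i$, so $x_{(r+1)}\leq x_i\leq h_i(x)$. For $i\notin J$ we have $x_{(r+1)}=x_i\leq h_i(x)$. Hence $F^g(x)=x$ for all $t\geq1$.
\end{proof}

The next lemma shows that it takes many evaluations of $g^J$ to tell the situations in (b) and (c) apart.

\begin{lemma}\label{lem:adv}
Let $r\geq2$ and $J\in\mathcal J$, and let $q\geq0$ be an integer with $8^q<(M/(2r^2))^{r-1}$. One can answer $q$ adaptively chosen queries $y\in\R^J$ by vectors $w\in\R^J$ so that at every stage some $a\in A_J$ has the following property:
\begin{itemize}
\item[$(*)$] the pairs $(y,w)$ given so far have an interpolant sending $a$ to $a-\one$, and also an interpolant sending $a$ to $a$.
\end{itemize}
\end{lemma}
\begin{proof}
We maintain a set $S\subseteq A_J$ of vectors with property $(*)$, and a partition of $J$ into blocks such that $a_j-a_k$ is constant on $S$ whenever $j$ and $k$ lie in the same block. Initially $S=A_J$ and the blocks are singletons. Let $y$ be a query. For $a\in S$ write $z:=y-a$, and say that $a$ has a \emph{tie} if $|z_j-z_k|<1$ for some $j,k$ in different blocks. We proceed in three steps.

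\emph{Removing ties.} A tie at $\{j,k\}$ leaves at most two possible values for the integer $a_j-a_k$. So if more than half of the vectors in $S$ have a tie, then at least $|S|/(2r^2)$ of them share the same value of $a_j-a_k$ for some $j,k$ in different blocks. Keep only those vectors, and merge the two blocks. Repeat this until at most half of the vectors have a tie, and then delete the vectors that do.

There are at most $r-1$ mergers over all queries. We shall see that, apart from mergers, each query reduces $|S|$ by a factor of at most $8$. So at all times
\[
|S|\geq M^r\,8^{-q}(2r^2)^{-(r-1)}>M.
\]
With a single block we would have $|S|\leq M$. Thus $S$ is nonempty and there are always at least two blocks.

\emph{Choosing a tentative answer.} For each block $Z$, independently and with equal probabilities, choose one of the two rules
\[
\theta_j:=0\wedge(\max\nolimits_Zz-1-z_j)\quad\text{or}\quad\theta_j:=(-1)\vee(\min\nolimits_Zz-z_j)\qquad(j\in Z).
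\]
These numbers involve only differences within $Z$, so they do not depend on $a\in S$. Fix $a\in S$ and consider the inequalities
\begin{equation}\label{eq:theta}
\min z-z_j\leq\theta_j\leq\max z-1-z_j\qquad(j\in J).
\end{equation}
The first rule satisfies them on $Z$ unless $\max_Zz<\min z+1$, in which case we call $Z$ \emph{low}. The second satisfies them on $Z$ unless $\min_Zz>\max z-1$, in which case we call $Z$ \emph{high}.

As $a$ has no tie, a low block contains every index at which $z$ is minimal. So at most one block is low, and likewise at most one is high. If a block were both low and high, then each of its indices $j$ would have $|z_j-z_k|<1$ for all $k\in J$, which gives a tie with another block. Hence (\ref{eq:theta}) holds with probability at least $1/4$. Fix a choice of rules for which it holds for at least a quarter of $S$, and delete the other vectors. For the remaining ones, (\ref{eq:theta}) says that $y+\theta$ lies in the box
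\[
B_a:=\{w\colon a+(\min z)\one\leq w\leq a+(\max z-1)\one\}.
\]
By Lemma \ref{lem:ext}, $w\in B_a$ if and only if $(y,w)$ is consistent with each of $(a,a)$ and $(a,a-\one)$.

\emph{Correcting the answer.} For the first query answer $w:=y+\theta$. For later queries, form $g^\pm$ from the earlier pairs and answer
\[
w:=\med(g^-(y),\,y+\theta,\,g^+(y)).
\]
Then $(y,w)$ is consistent with the earlier pairs. Let $a\in S$. The two interpolants in $(*)$ lie between $g^-$ and $g^+$, so (\ref{eq:top}) gives
\[
g^+(y)\geq a+(\min z)\one\quad\text{and}\quad g^-(y)\leq a+(\max z-1)\one .
\]
Since $(y+\theta)\wedge g^+(y)\leq w\leq(y+\theta)\vee g^-(y)$, it follows that $w\in B_a$. Consistency is a pairwise condition by Lemma \ref{lem:ext}, so $a$ still has property $(*)$. This step deletes no vectors, and the proof is complete.
\end{proof}

In the remainder of this section $n\geq3$, $K\geq n^8$ and $M:=\lfloor K/(2n)\rfloor$. Then $\F_n(2nM)\subseteq\F_n(K)$. As $M\geq K/(3n)$ and $2r^2\leq n^2$, we have
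\begin{equation}\label{eq:num}
M/(2r^2)\geq K/n^4\geq\sqrt K,\qquad\text{and also}\qquad r-1\geq n/4.
\end{equation}
An evaluation at a vector with top set $J$ will be called a \emph{$J$-query}.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $q$ be the largest integer with $8^q<K^{(r-1)/2}$. By (\ref{eq:num}), Lemma \ref{lem:adv} applies and $q+1\geq\frac1{24}n\log_2K$.

Run the detector, and answer it using the formula for $F^g$. By Lemma \ref{lem:glue}(a) we only have to supply $g^J(x_J)$ when $x$ is a $J$-query. For each $J$, answer the first $q$ such requests by Lemma \ref{lem:adv}. If more arrive, answer them by a fixed interpolant that sends some $a\in A_J$ to $a-\one$. Continue until the detector halts, or for $N(q+1)-1$ evaluations.

By Lemma \ref{lem:glue}(b) all answers agree with some map $F\in\F_n(K)$. On the other hand, some $J$ has received at most $q$ queries. So by Lemmas \ref{lem:adv} and \ref{lem:glue}(c) the answers also agree with a map that has an unbounded set of eigenvectors. The detector must accept $F$ and must not accept this second map. Hence it makes at least $N(q+1)$ evaluations on $F$.
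\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
For $a\in A_J$ define topical maps on $\R^J$ by
\[
g_a(y):=y\wedge\big(a+(\max z-1)\one\big),\qquad g_a'(y):=g_a(y)\vee\big(a+(\min z)\one\big),
\]
where $z:=y-a$. Then $g_a(a)=a-\one$ and $g'_a(a)=a$, while $g_a(y)=g_a'(y)$ if $\vn{z}\geq1$. Choose $a^J\in A_J$ uniformly and independently for $J\in\mathcal J$, and run the detector on $F^g\in\F_n(K)$, where $g^J:=g_{a^J}$.

Fix $J$ and write $a:=a^J$. Call a $J$-query $x$ a \emph{hit} if $\vn{x_J-a}<1$. If there is no hit, then the run is unchanged when $g_a$ is replaced by $g_a'$. By Lemma \ref{lem:glue}(c) that replacement lowers the probability of acceptance by at least $1/3$. So a hit occurs with probability at least $1/3$.

We claim that a hit occurs among the first $q$ of the $J$-queries with probability at most $(2r)^{q+r-1}M^{1-r}$. To see this, fix the coin tosses and the vectors $a^I$ with $I\neq J$. Each $J$-query is then determined by the earlier values of $g_a$. We encode $a$ by a word whose letters are marked and unmarked copies of the elements of $J$.

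Start with the partition of $J$ into singletons. For each $J$-query $x$, up to and including the first hit, put $y:=x_J$ and $T:=\{j\colon z_j>\max z-1\}$. Write down, unmarked, an index $i$ at which $z$ is maximal. Then, while some $j\in T$ lies outside the block of $i$, write down a marked $j$ and merge the two blocks.

For such a $j$, the difference $a_j-a_i$ is the unique integer in $[y_j-y_i,\,y_j-y_i+1)$. So a reader of the word who knows $y$, and knew the differences of $a$ within the old blocks, knows them within the new blocks. The block of $i$ now contains $T$, and $g_a(y)_j=y_j$ for $j\notin T$. Hence the reader can compute $g_a(y)$ and the next $J$-query. At a hit $T=J$, so one block remains and $a$ is known up to a multiple of $\one$. If the hit is among the first $q$ of the $J$-queries, the word has $r-1$ marked letters and at most $q$ unmarked ones. Pad it with unmarked letters to length $q+r-1$. Each of the $(2r)^{q+r-1}$ words of this length accounts for at most $M$ of the $M^r$ vectors $a$, which proves the claim.

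Let $q$ be the largest integer with $(2r)^q\leq K^{(r-1)/4}$. By (\ref{eq:num}), $M/(2r)\geq2\sqrt K$, so the probability in the claim is at most $(2K^{1/4})^{1-r}\leq1/18$. Thus there are at least $q+1$ $J$-queries with probability at least $5/18$. As $2r\leq n^{4/3}$, we have $q+1\geq\frac3{64}n\log_2K/\log_2n$. Summing over $J$, the expected number of evaluations is at least
\[
\tfrac5{18}N(q+1)\geq\tfrac1{80}Nn\log_2K/\log_2n .
\]
So the same bound holds for some fixed choice of the vectors $a^J$.
\end{proof}

\section{Proof of Theorem \ref{thm:short}}
For the second assertion, use Algorithm \ref{alg} and let Step 1 select each vector in $\mathbb Q^n$ with positive probability. By Theorem \ref{thm:main}(i) there are $N$ vectors that record all sets, and by continuity they can be taken rational.

For the first assertion we need maps whose values do not reveal the exact position of the eigenvector. Enumerate the positive rationals as $s_1,s_2,\ldots$, and put
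\[
U:=\bigcup_{k\geq1}\big((1-2^{-k-3})s_k,\ (1+2^{-k-3})s_k\big).
\]
Let $\varphi$ be the odd function for which $\varphi(t)$ is the measure of $[0,t]\setminus U$ when $t\geq0$. It is nondecreasing and $1$-Lipschitz. The intervals that meet $[0,t]$ have $s_k<2t$, so their total length is at most $t/2$. Thus $\varphi(t)\geq t/2$ for $t\geq0$. The set $\Gamma:=\{0\}\cup\varphi(U)\cup\varphi(-U)$ is countable, as $\varphi$ is constant on each interval.

For $a\in(0,1)^n$ define
\[
F_a(x)_i:=x_i+\varphi(z_{(r+1)}-z_i),\quad\text{where }z:=x-a.
\]
This map is topical, because $s+\varphi(t-s)$ is nondecreasing in $s$ and in $t$, and it fixes $a$. One coordinate of $D_{F_a}(x)$ is zero, and some coordinate has modulus at least $\varphi(\vn{z}/2)$. So $\vn{D_{F_a}(x)}\geq\vn{x-a}/4$, which gives $F_a\in\F_n(3)$.

\begin{lemma}\label{lem:noev}
Let $x^1,\ldots,x^m\in\R^n$, where $1\leq m<N$, and suppose that each $x^k-a$ has distinct coordinates. Then some topical map without eigenvectors agrees with $F_a$ at $x^1,\ldots,x^m$.
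\end{lemma}
\begin{proof}
Choose $J\in\mathcal J$ that is not the top set of any of the vectors $x^k-a$. Each of these vectors $z$ then satisfies
\begin{equation}\label{eq:cross}
\min\nolimits_Jz\leq z_{(r+1)}<\max\nolimits_{J^c}z.
\end{equation}
Form $g^\pm$ from the pairs $(x^k,F_a(x^k))$. Let $G$ have the coordinates of $g^+$ on $J$, and those of $g^-$ on $J^c$. Then $G$ is topical and agrees with $F_a$ at each $x^k$.

Let $x\in\R^n$, and let $i$ minimise $x-a$ over $J$. For some $k$ we have $G(x)_i=F_a(x^k)_i+\max(x-x^k)$. Put $z:=x^k-a$, and let $j$ minimise $z$ over $J$. Then
\[
\max(x-x^k)\geq(x-a)_j-z_j\geq(x-a)_i-z_j.
\]
As $\varphi$ is $1$-Lipschitz and $z_i\geq z_j$, it follows from (\ref{eq:cross}) that
\[
D_G(x)_i\geq\varphi(z_{(r+1)}-z_i)+z_i-z_j\geq\varphi(z_{(r+1)}-z_j)\geq0.
\]
Now let $i$ maximise $x-a$ over $J^c$. Choose $k$ with $G(x)_i=F_a(x^k)_i+\min(x-x^k)$, and let $j$ maximise $z:=x^k-a$ over $J^c$. The same computation with the inequalities reversed gives
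\[
D_G(x)_i\leq\varphi(z_{(r+1)}-z_i)+z_i-z_j\leq\varphi(z_{(r+1)}-z_j)<0.
\]
So $D_G(x)$ is never a multiple of $\one$.
\end{proof}

\begin{proof}[Proof of the first assertion of Theorem \ref{thm:short}]
Let $X$ be the set of points at which the algorithm can evaluate the map, for some sequence of coin tosses, when each earlier evaluation point $x$ has received an answer in $x+\Gamma^n$. There are only countably many such finite histories, so $X$ is countable. For each $x$ the set
\[
O_x:=\{a\in\R^n\colon|(x-a)_i-(x-a)_j|\in U\text{ for all }i\neq j\}
\]
is open and dense. By Baire's theorem some $a\in(0,1)^n$ lies in $O_x$ for all $x\in X$.

For $x\in X$ the vector $x-a$ has distinct coordinates, and $F_a(x)\in x+\Gamma^n$. By induction, every run on $F_a$ uses only points of $X$. Suppose that some run accepts after $m<N$ evaluations. Then the same coin tosses lead the algorithm to accept a map without eigenvectors. This follows from Lemma \ref{lem:noev} if $m\geq1$, and for $m=0$ we can take $x\mapsto x+\one_{\{1\}}$. This contradiction completes the proof.
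\end{proof}

\section{Proof of Theorem \ref{thm:three}}
The following test replaces Step 2 of Algorithm \ref{alg}.

\begin{lemma}\label{lem:three}
Let $H$ be topical. Suppose that there are $x,y,z\in\R^n$ and $i\in[n]$ with
\begin{equation}\label{eq:three}
\max_{j\neq i}D_H(x)_j<\min D_H(y)\quad\text{and}\quad\max D_H(y)<\min_{j\neq i}D_H(z)_j.
\end{equation}
Then $\E(H)$ is nonempty and bounded.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:gap} with $(x^J,y^J)=(x,y)$ if $i\notin J$, and $(x^J,y^J)=(y,z)$ if $i\in J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
For $\vn{w}\leq1/K$ let $\lambda(w)$ be the eigenvalue of $F+w$, which exists by Lemma \ref{lem:pert}. By (\ref{eq:cw}) the function $\lambda$ is well defined and order-preserving, and $\lambda(w+t\one)=\lambda(w)+t$. So it is Lipschitz. By Rademacher's theorem, almost everywhere its partial derivatives exist, are nonnegative, and sum to $1$.

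Put $\eta:=p\sigma/(2n)$ and $e_i:=\one_{\{i\}}$. For $u\in[0,\sigma]^n$ we have $\vn{u\pm\sigma e_i}\leq1/K$. Call $i$ \emph{good} for $u$ if
\[
\lambda(u-\sigma e_i)+\eta\leq\lambda(u)\leq\lambda(u+\sigma e_i)-\eta,
\]
and let $B_i\subseteq[0,\sigma]^n$ be the set where $i$ is not good. Fix all coordinates of $u$ except $s:=u_i$, and write $\psi(s):=\lambda(u)$. As $\psi$ is nondecreasing, $u\in B_i$ implies $\psi(s)<\psi(0)+\eta$ or $\psi(s)>\psi(\sigma)-\eta$. Each of these conditions defines a subinterval of $[0,\sigma]$ on which $\psi$ increases by at most $\eta$. Hence $\int_{B_i}\partial_i\lambda\leq2\eta\sigma^{n-1}$. The set $B:=\bigcap_iB_i$ therefore has volume
\[
\int_B\sum_i\partial_i\lambda\leq2n\eta\sigma^{n-1}=p\sigma^n.
\]
So with probability at least $1-p$ some index is good.

Let $H:=F+u$. Apply Lemma \ref{lem:solve}, with $R=1/\sigma$ and $\varepsilon=\eta/2$, to $H$ and to the $2n$ maps $H\pm\sigma e_i$. This takes $O(n^2\log(n/(\sigma p)))$ evaluations of $H$. Suppose that $i$ is good, and let $x,y,z$ be the vectors returned for $H-\sigma e_i$, $H$ and $H+\sigma e_i$, respectively. By Lemma \ref{lem:pert} and (\ref{eq:cw}), for $j\neq i$ and all $k$,
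\[
D_H(x)_j<\lambda(u)-\eta/2<D_H(y)_k<\lambda(u)+\eta/2<D_H(z)_j.
\]
Thus (\ref{eq:three}) holds, and the algorithm finds such a triple by checking each $i$. As (\ref{eq:three}) involves only three values of $H$, Lemma \ref{lem:three} applies to every topical map with these values. Letting $p\to0$ shows that a triple exists almost surely.
\end{proof}

\end{document}
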